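\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remarks}[theorem]{Remarks}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}

\title{\bf\Large Minimax Prediction for Categorical Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly, for every number of categories, which linear bounds a sequential predictor can guarantee for its mistakes in terms of those of the best constant guess. A Euclidean projection is optimal, and a gambler's ruin among the categories is least favourable. The method also gives the sharp constant for a wide class of losses. With side information of growing range, a procedure of Blackwell type attains the minimax regret asymptotically without any tuning.
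\end{abstract}

\section{Introduction and Background}

An arbitrary sequence $x_1,x_2,\dots$ of categories from $D=\{0,\dots,d-1\}$ is revealed one term at a time. We allow $2\le d\le\infty$ and read $1/d$ as $0$ for $d=\infty$. A prediction procedure guesses $x_{n+1}$ by $Y_{n+1}$, using the past and an independent randomisation. Let $N_n^{(l)}$ count the occurrences of $l$ among $x_1,\dots,x_n$. Then
\[
M_n=\sum_{t=1}^n\one_{\{Y_t\ne x_t\}}\qquad\text{and}\qquad L_n=n-\max_l N_n^{(l)}
\]
are the numbers of mistakes of the procedure and of the best constant guess. Their difference is the regret.

For $d=2$, Blackwell's approachability theorem \cite{Bl} yields a procedure with $\limsup\,(M_n-L_n)/n\le0$ almost surely. Lerche \cite{Le} extended it to every finite $d$. In our notation his rule predicts $l$ with probability proportional to
\begin{equation}\label{eq:rm}
\bigl(N_n^{(l)}-(n-M_n)\bigr)^+
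\end{equation}
whenever one of these numbers is positive. This is the regret matching of \cite{HM}. Many other procedures have the same limit property, see \cite{Ha}. One therefore wants to know which procedure is best, and what additional categories cost.

For two categories Cover \cite{Co} found the minimax procedure for a fixed horizon, with fair coin tossing as the least favourable law. His method extends to $d\ge3$ under a stability condition \cite{RS}, but $L_n$ violates this condition when two categories share the lead. To our knowledge no closed-form minimax solution has been available for $d\ge3$.

We give one for guarantees of the form
\begin{equation}\label{eq:bound}
EM_n\le cL_n+a\qquad\text{for all $n$ and all sequences.}
\end{equation}
For every $c>1$ and every $d$ the smallest possible $a$ turns out to be
\begin{equation}\label{eq:formula}
a_d(c)=\Bigl(1-\frac1d\Bigr)\max_{m=1,2,\dots}\bigl[m^2-c\,m(m-1)\bigr].
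\end{equation}
There is no error term. In particular, infinitely many categories cost exactly twice as much as two. The least favourable law starts with all categories and eliminates them in a game of ruin.

Lerche observed that his procedure reduces to the one for fewer categories if a category does not occur. The corresponding property of the loss drives our argument: against any distribution, some best prediction lies in its support. For every symmetric loss with this property we show that the smallest $a$ is $vc^2/(4(c-1))+O(c-1)$, where $v$ is the value of the one-stage game. If each outcome comes with one of $J$ labels, and the best rule based on the labels loses at most $\lambda$, then the minimax regret is asymptotic to $\sqrt{vJ\lambda}$ for large $J$ and $\lambda/J$. One procedure attains this for all $\lambda$ and all times. We do not determine the minimax regret for a fixed horizon.

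Bounds of the form \eqref{eq:bound} are standard in prediction with expert advice. Vovk \cite{Vo} found the optimal coefficient of the logarithm of the number of experts, when that number is arbitrary. For a given number of experts and a geometric horizon, explicit solutions are known for up to three experts \cite{GPS}, and asymptotically for four and five \cite{BEZ,BEK}. The games solved in \cite{AWY,LS} have a least favourable law in which one action loses per round, whereas here one action wins. That the regret in our problem is of order $\sqrt n$ uniformly in $d$ follows from \cite{Zi,KP}. For general classes of rules the optimal order is known in terms of $L_n$ for two categories \cite{FHMM}, and in terms of $n$ for any number \cite{AB}. These last results leave a constant factor open.

Section \ref{sec:2} constructs the procedure and the ruin game. Section \ref{sec:3} proves \eqref{eq:formula} and shows that the procedure is forced along the paths of the ruin game. Section \ref{sec:4} treats other losses and side information.

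Components of vectors carry superscripts. We write $e_l$ for the unit points, $\one$ for the vector of ones, $\Sigma$ for the set of probability vectors on $D$, and $|\cdot|$ for the Euclidean norm. Positive parts are taken componentwise. Random data sequences are always independent of the randomisation of the procedure.

\section{The Construction of the Minimax Procedure}\label{sec:2}

\subsection{The Level of the Counts}

Fix an integer $m\ge1$. For a vector $N$ of counts with sum $n$ define the \emph{level} $\theta$ and the \emph{capital} $z$ by
\[
\theta=\min\Bigl\{\vartheta\in\R\Bigm|\sum_l(N^{(l)}-\vartheta)^+\le m\Bigr\},\qquad z=(N-\theta\one)^+ .
\]
If $d=\infty$ and $n<m$, then $\theta=0$ and $z=N$. In all other cases $z$ has sum $m$, and this property determines $\theta$. Let $S=\supp z$ and $k=\#S$, and let $q_S$ be the uniform distribution on $S$.

\begin{lemma}\label{lem:step}
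Suppose that $z$ has sum $m$. Let $\theta'$ and $z'$ belong to $N+e_x$.
\begin{enumerate}
\item[1)] If $x\in S$, then $\theta'=\theta+1/k$ and $z'=z+e_x-q_S$.
\item[2)] If $x\notin S$, then $\delta=(N^{(x)}+1-\theta)^+$ lies in $[0,1]$, and
\[
\theta'=\theta+\frac{\delta}{k+1},\qquad z'=z+\delta\,(e_x-q_{S\cup\{x\}}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The number $k\theta=\sum_{l\in S}N^{(l)}-m$ is an integer. Hence $z^{(l)}\ge1/k$ for all $l\in S$, while $N^{(l)}\le\theta$ for $l\notin S$. In both cases the proposed $z'$ is therefore nonnegative and equals $(N+e_x-\theta'\one)^+$ for the proposed $\theta'$. Its sum is $m$.
\end{proof}

Thus a positive capital never jumps past zero. This is why the result will be exact.

\subsection{The Randomisation Rule}

Let $\theta_n,z_n,S_n,k_n$ belong to the count vector $N_n$.

\begin{definition}
The procedure $\Pi_m$ predicts according to
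\[
P(Y_{n+1}=l)=z_n^{(l)}/m,\qquad l\in D.
\]
If $d=\infty$ and $n<m$, the missing probability is added to that of category $0$.
\end{definition}

\begin{Remarks}\leavevmode
\begin{enumerate}
\item[1)] The rule \eqref{eq:rm} cuts the counts at the number of correct guesses. The rule $\Pi_m$ cuts them at the level which leaves mass $m$.
\item[2)] For $n\ge m$ we have $\theta_n\ge0$. From then on unobserved categories are never predicted, and the rule does not depend on $d$.
\item[3)] For finite $d$, $z_n/m$ is the Euclidean projection of $N_n/m$ onto $\Sigma$. So the rule itself is the lazy projection method of \cite{Zi} with step size $1/m$. What is new is its exact optimality.
\end{enumerate}
\end{Remarks}

\subsection{The Ruin Game}

\begin{definition}
Let $d<\infty$. Under the law $Q_m$, given $x_1,\dots,x_n$, the outcome $x_{n+1}$ is uniformly distributed on $S_n$.
\end{definition}

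By Lemma \ref{lem:step} this is a gambler's ruin for $d$ players, of the kind studied in \cite{RoS}. Each category starts with capital $m/d$. In every round each of the $k$ survivors stakes $1/k$, and one of them, chosen at random, takes the pot. Ruined categories never return. From the time $\tau=\inf\{n\mid k_n=1\}$ on, the winner is repeated forever.

\section{The Minimax Result}\label{sec:3}

\subsection{Main Result}

\begin{theorem}\label{th:main}
Let $2\le d\le\infty$.
\begin{enumerate}
\item[1)] For $c>1$, a procedure satisfying \eqref{eq:bound} exists if and only if $a\ge a_d(c)$, with $a_d(c)$ as in \eqref{eq:formula}.
\item[2)] For $c=1+\frac1{2m}$ the procedure $\Pi_m$ is optimal. It satisfies
\begin{equation}\label{eq:opt}
EM_n\le\Bigl(1+\frac1{2m}\Bigr)L_n+\Bigl(1-\frac1d\Bigr)\frac{m+1}2
\end{equation}
for all $n$ and all sequences.
\item[3)] Let $d<\infty$. Every procedure which guarantees \eqref{eq:opt} has the same prediction probabilities as $\Pi_m$ after each $x_1,\dots,x_n$ of positive $Q_m$-probability.
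\end{enumerate}
\end{theorem}

In terms of the regret the theorem reads as follows.

\begin{corollary}\label{cor}
Let $\lambda\ge0$. The minimax value of $E(M_n-L_n)$, over all $n$ and all random sequences with $EL_n\le\lambda$, is $\varphi_d(\lambda)$. Here $\varphi_d$ is the piecewise linear function with vertices
\[
\Bigl(1-\frac1d\Bigr)\bigl(m(m-1),\,m\bigr),\qquad m=1,2,\dots
\]
In particular $\varphi_d(\lambda)=\sqrt{(1-1/d)\lambda}+O(1)$, uniformly in $d$.
\end{corollary}

A term $1/(2m)$ with integer $m$ also occurs in the optimal competitive ratio for page migration on uniform networks \cite{LRWY}. There the comparison strategy may move, and the additive constant is disregarded.

\subsection{Proof of the Main Result}

Put $v=1-1/d$ and $c_m=1+1/(2m)$. The proof rests on two facts.

\begin{description}
\item[Fact 1] $\Pi_m$ satisfies \eqref{eq:opt}. For $d<\infty$, equality holds on each path of the ruin game for all $n\ge\tau$.
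\item[Fact 2] Let $d<\infty$. Under $Q_m$ we have $E\tau<\infty$ and $EL_n\uparrow v\,m(m-1)$, and every procedure has $\lim_n EM_n\ge v\,m^2$.
\end{description}

For Fact 1 we use the function
\[
F(N)=(2m+1)\,\theta+|z|^2 .
\]

\begin{lemma}\label{lem:F}
For every count vector $N$ and every $x\in D$:
\begin{enumerate}
\item[1)] $F(N+e_x)-F(N)\le2z^{(x)}+1$, with equality if $x\in S$.
\item[2)] $F(N)-F(0)\ge(2m+1)\max_lN^{(l)}-v\,m(m+1)$, with equality if $z=me_l$ for some $l$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) If $d=\infty$ and $n<m$, the level stays at $0$ and the increment is $2z^{(x)}+1$. Otherwise Lemma \ref{lem:step} applies. For $x\in S$ the increment is
\[
\frac{2m+1}k+2\Bigl(z^{(x)}-\frac mk\Bigr)+\Bigl(1-\frac1k\Bigr)=2z^{(x)}+1 .
\]
For $x\notin S$ it is
\[
\frac{(2m+1)\delta}{k+1}-\frac{2m\delta}{k+1}+\frac{k\delta^2}{k+1}=\frac{\delta+k\delta^2}{k+1}\le1 .
\]

2) For $N=0$ the level is $-m/d$, so $F(0)=-m(m+1)/d$. Let $\zeta\in[0,m]$ be the largest component of $z$. Then $\theta=\max_lN^{(l)}-\zeta$, and hence
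\[
F(N)-(2m+1)\max_lN^{(l)}\ge\zeta^2-(2m+1)\zeta\ge-m(m+1).
\]
Both inequalities are equalities if $z=me_l$.
\end{proof}

\begin{proof}[Proof of Fact 1]
The expected number of correct guesses is $n-EM_n$. It is at least $\frac1m\sum_{t<n}z_t^{(x_{t+1})}$, with equality for finite $d$. Lemma \ref{lem:F} gives
\[
2m\,(n-EM_n)+n\ \ge\ F(N_n)-F(0)\ \ge\ (2m+1)(n-L_n)-v\,m(m+1).
\]
This is \eqref{eq:opt}. In the ruin game $x_{t+1}\in S_t$ for all $t$, and for $n\ge\tau$ one category holds the whole capital. So both inequalities are then equalities.
\end{proof}

\begin{proof}[Proof of Fact 2]
Let $A_n=\sum_{t<n}(1-1/k_t)$. Given the past, no guess of $x_{t+1}$ is correct with probability greater than $1/k_t$. Hence every procedure has $EM_n\ge EA_n$.

By Lemma \ref{lem:step}, $z_n$ is a bounded martingale with $|z_{n+1}-z_n|^2=1-1/k_n$. Therefore
\[
EA_n=E|z_n|^2-m^2/d\le m^2.
\]
Each step before $\tau$ adds at least $1/2$ to $A_n$, so $E\tau<\infty$. Since $|z_n|=m$ for $n\ge\tau$, we get $EA_n\to v\,m^2$.

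Again by Lemma \ref{lem:step}, $\theta_n=-m/d+n-A_n$. Consequently
\[
L_n=n-\theta_n-\max_lz_n^{(l)}=A_n+\frac md-\max_lz_n^{(l)} .
\]
The sequence $L_n$ is nondecreasing, and its expectation tends to $v\,m^2-v\,m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $g_m(c)=m^2-c\,m(m-1)$. For finite $d$, average \eqref{eq:bound} under $Q_m$ and let $n\to\infty$. Fact 2 gives $a\ge v\,g_m(c)$ for every $m$, so $a\ge a_d(c)$. For $d=\infty$, play the ruin game on $d'$ of the categories and let $d'\to\infty$.

Conversely, we have
\[
g_m(c_m)=g_{m+1}(c_m)=\frac{m+1}2 .
\]
By Fact 1, $\Pi_m$ achieves the pair $(c_m,\,v\,g_{m+1}(c_m))$, and $\Pi_{m+1}$ achieves the pair $(c_{m+1},\,v\,g_{m+1}(c_{m+1}))$. The function $g_{m+1}$ is affine. So an initial random choice between these two procedures achieves $(c,\,v\,g_{m+1}(c))$ for any given $c\in[c_{m+1},c_m]$. For $c\ge c_1$, the procedure $\Pi_1$ achieves $a=v=v\,g_1(c)$. This proves 1) and 2).

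For 3), take a procedure which guarantees \eqref{eq:opt}. Let $p_n$ be the law of its prediction $Y_{n+1}$ on the fixed data $x_1,\dots,x_n$. On these data its expected number of mistakes exceeds that of $\Pi_m$ by
\[
U_n=\sum_{t<n}\bigl(z_t^{(x_{t+1})}/m-p_t^{(x_{t+1})}\bigr).
\]
Under $Q_m$ the increments are bounded and have conditional means
\[
\frac1{k_t}\Bigl(1-\sum_{l\in S_t}p_t^{(l)}\Bigr)\ge0 .
\]
Thus $U_n$ is a submartingale. Fix $n$ and put $\tau'=\max(\tau,n)$. The equality statement of Fact 1 shows $U_{\tau'}\le0$. Since $E\tau'<\infty$, optional stopping gives
\[
U_n\le E(U_{\tau'}\mid x_1,\dots,x_n)\le0 .
\]
But $EU_n\ge0$, so $U_n=0$ almost surely for every $n$. Hence $p_n^{(l)}=z_n^{(l)}/m$ for all $l\in S_n$, and these numbers already have sum one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Choose $m$ with $v\,m(m-1)\le\lambda\le v\,m(m+1)$. By \eqref{eq:opt} the expected regret of $\Pi_m$ is at most $\lambda/(2m)+v(m+1)/2=\varphi_d(\lambda)$. For finite $d$, take the mixture of $Q_m$ and $Q_{m+1}$ under which $EL_n\uparrow\lambda$. By Fact 2 every procedure then has $\lim_nE(M_n-L_n)\ge\varphi_d(\lambda)$. The case $d=\infty$ follows since $\varphi_{d'}(\lambda)\to\varphi_\infty(\lambda)$ as $d'\to\infty$.
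\end{proof}

\section{Other Losses and Side Information}\label{sec:4}

\subsection{The Results}

From now on $d$ is finite. Predicting $y$ when $x$ occurs costs $\ell(y,x)$, and we assume $\ell(y,x)>0$ for $y\ne x$. We also assume that
\begin{equation}\label{eq:K}
\ell(y,x)=K(x,x)-K(y,x)
\end{equation}
for a symmetric matrix $K$. Every symmetric loss with zero diagonal has this form, with $K=-\ell$. We extend $\ell$ bilinearly to vectors, identifying $l$ with $e_l$. A category $y$ is \emph{Bayes} for $q\in\Sigma$ if it minimises $\ell(y,q)$. Our main assumption is the following reduction property.
\begin{itemize}
\item[(R)] For every $q\in\Sigma$, some element of $\supp q$ is Bayes for $q$.
\end{itemize}
Now $M_n=\sum_{t\le n}\ell(Y_t,x_t)$ and $L_n=\min_l\sum_{t\le n}\ell(l,x_t)$. The place of $1-1/d$ is taken by
\[
v=\max_{p\in\Sigma}\ell(p,p).
\]

\begin{Remarks}\leavevmode
\begin{enumerate}
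\item[1)] The assumptions hold for $\ell(y,x)=\omega_x\one_{\{y\ne x\}}$ with weights $\omega_x>0$. Here $K$ is diagonal.
\item[2)] They hold for every ultrametric, that is, for categories arranged in a hierarchy. Indeed, let $y'$ be a point of $\supp q$ nearest to $y$. Then $\ell(y',x)\le\max\{\ell(y',y),\ell(y,x)\}=\ell(y,x)$ for all $x\in\supp q$.
\item[3)] They hold for ordered categories with $\ell(y,x)=f(|y-x|)$, where $f$ is concave and nondecreasing with $f(0)=0<f(1)$. In this case $\ell(\cdot,q)$ is concave between neighbouring points of $\supp q$, and it does not decrease as one moves outwards from the extreme ones.
\item[4)] For symmetric $\ell$, the number $v$ is the value of the matrix game $\ell$. A maximiser $p^*$ satisfies $\ell(p^*,x)\le v$ for all $x$, with equality on its support. By (R) it then satisfies $\ell(y,p^*)\ge v$ for all $y$.
\end{enumerate}
\end{Remarks}

\begin{theorem}\label{th:loss}
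Under these assumptions, let $a_\ell(c)$ be the infimum of all $a$ for which some procedure satisfies \eqref{eq:bound}. Then for every $c>1$
\[
\frac{v\,c^2}{4(c-1)}-4d^2v\,(c-1)\ \le\ a_\ell(c)\ \le\ \frac{v\,c^2}{4(c-1)} .
\]
\end{theorem}

Next suppose that a label $j_t\in\{1,\dots,J\}$ is announced before $x_t$ is predicted. The labels are arbitrary too. We now compare with the best rule $f:\{1,\dots,J\}\to D$, so that
\[
L_n=\min_f\sum_{t\le n}\ell(f(j_t),x_t).
\]
Let $\rho(J,\lambda)$ be the minimax value of $EM_n-L_n$ over all $n$ and all labelled sequences with $L_n\le\lambda$. In this definition the procedure may know $\lambda$.

\begin{theorem}\label{th:side}
Under the same assumptions there is, for each $J$, a procedure such that for all $n$ and all labelled sequences
\begin{equation}\label{eq:side}
EM_n-L_n\le(\sqrt J+1)\sqrt{vL_n}+(\sqrt J+1)^2v .
\end{equation}
It is asymptotically minimax: as $J\to\infty$ and $\lambda/J\to\infty$,
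\[
\rho(J,\lambda)=(1+o(1))\sqrt{vJ\lambda}.
\]
\end{theorem}

\subsection{The Maximum Principle}

Adding a constant to all entries of $K$ does not change $\ell$. So we may assume that they are positive. Write $\langle b,b'\rangle=b^{\mathsf T}Kb'$ and $\|b\|^2=\langle b,b\rangle$. A category is Bayes for $q$ exactly when it maximises the corresponding component of $Kq$. Hence (R) says that, for $b\ge0$ and $b\neq0$, the maximum of $Kb$ is attained on $\supp b$.

This is Frostman's maximum principle. Parts 1) and 2) of the next lemma are finite cases of classical potential theory, see Ninomiya \cite{Ni}; we include the proofs. Call $q\in\Sigma$ \emph{balanced} if every element of $\supp q$ is Bayes for $q$. Fix $p^*\in\Sigma$ with $\ell(p^*,p^*)=v$.

\begin{lemma}\label{lem:pot}\leavevmode
\begin{enumerate}
\item[1)] $K$ is positive semidefinite.
\item[2)] For each nonempty $S\subset D$ there is a $q_S\in\Sigma$, supported in $S$, for which all elements of $S$ are Bayes.
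\item[3)] If $y$ is Bayes for $q$, then $q$ is a mixture of balanced distributions for each of which $y$ is Bayes.
\item[4)] If $q$ is balanced and $y$ is Bayes for $q$, then $\sum_xq^{(x)}\|e_x-q\|^2=\ell(y,q)$.
\item[5)] $\|p-p^*\|^2\le v$ for all $p\in\Sigma$, with equality for $p=e_x$, $x\in\supp p^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Let $\beta$ be the maximum of $\langle b,b'\rangle$ on the compact set of all $b,b'\ge0$ with $\langle b,b\rangle=\langle b',b'\rangle=1$. At a maximising pair, differentiation of $\langle b,b'\rangle/\langle b,b\rangle^{1/2}$ gives $Kb'=\beta Kb$ on $\supp b$. By (R), $\max Kb'\ge\beta\max Kb$. The same holds with $b$ and $b'$ exchanged, so $\beta\le1$. Thus the Cauchy--Schwarz inequality holds for nonnegative vectors. It follows that $\langle b-b',b-b'\rangle\ge0$ for all $b,b'\ge0$.

2) Minimise $\|b\|^2-2\sum_lb^{(l)}$ over all $b\ge0$ supported in $S$. A minimiser exists because the entries of $K$ are positive. It is not zero, and it satisfies $Kb\ge1$ on $S$, with equality on $\supp b$. By (R), $Kb\le1$ on $D$. Normalising $b$ gives $q_S$.

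3) Consider the polytope $B=\{b\ge0\mid Kb\le\one\}$. Let $b\ne0$ be a vertex, with support $S$. We claim that $Kb=1$ on $S$. Otherwise fewer than $\#S$ of these equations hold. Then there is an $h\ne0$, supported in $S$, such that $b\pm h>0$ and $K(b\pm h)\le1$ on $S$. By (R) both $b\pm h$ lie in $B$, a contradiction. So each nonzero vertex is a multiple of a balanced distribution.

Now $q/(Kq)^{(y)}$ lies on the face $\{(Kb)^{(y)}=1\}$ of $B$. Write it as a convex combination of the vertices of this face, and normalise.

4) The left side equals $\sum_xq^{(x)}K(x,x)-\|q\|^2$. Since $q$ is balanced, $\|q\|^2=\max Kq=\langle e_y,q\rangle$.

5) We have
\[
\ell(p,p)=\sum_xp^{(x)}K(x,x)-\|p\|^2=\sum_xp^{(x)}\|e_x-p\|^2 .
\]
By the first order conditions at $p^*$, each $x\in\supp p^*$ maximises $K(x,x)-2\langle e_x,p^*\rangle$, and hence $\|e_x-p^*\|^2$. Averaging with respect to $p^*$ shows that the latter maximum is $v$. Convexity gives the bound for all $p$.
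\end{proof}

Part 4) says that the variance of a balanced distribution equals its Bayes risk. The next lemma shows that only balanced distributions matter. It uses the minimax theorem in the manner of \cite{Bl,AABR}.

\begin{lemma}\label{lem:minimax}
Let $g:D\times D\to\R$. Suppose that $\sum_xq^{(x)}g(y,x)\le0$ whenever $q$ is balanced and $y$ is Bayes for $q$. Then some $p\in\Sigma$ satisfies $\sum_yp^{(y)}g(y,x)\le0$ for all $x$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:pot}, 3), the hypothesis extends to every $q\in\Sigma$ and its Bayes categories. So the matrix game $g$ has value at most zero.
\end{proof}

\subsection{Proof of the Upper Bounds}

We use two observations. First, if $y$ is Bayes for $q$ and $\xi=e_x-q$, then
\begin{equation}\label{eq:inc}
\ell(y,x)-\ell(p,x)=\langle p-e_y,e_x\rangle\le\langle p-e_y,\xi\rangle\qquad\text{for all }p\in\Sigma .
\end{equation}
Second, let $G$ be an affine function minus a positive semidefinite quadratic form $H$. If $\hat b$ maximises $G$ on a convex set, then on that set
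\begin{equation}\label{eq:conc}
G(b)\le G(\hat b)-H(b-\hat b).
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:loss}]
Let $\mu=c/(2(c-1))$ and
\[
\Phi_n=\max_{p\in\Sigma}\Bigl[M_n-\sum_{t\le n}\ell(p,x_t)-\frac\mu2\|p-p^*\|^2\Bigr].
\]
Then $\Phi_0=0$, and $\Phi_n\ge M_n-L_n-\mu v/2$ by Lemma \ref{lem:pot}, 5). Let $\hat p$ be a maximiser at time $n$. Let $q$ be balanced and $y$ Bayes for $q$. If $y$ is predicted and $x$ occurs, then \eqref{eq:inc} and \eqref{eq:conc} give
\[
\Phi_{n+1}-\Phi_n\le\max_p\Bigl[\langle p-e_y,\xi\rangle-\frac\mu2\|p-\hat p\|^2\Bigr]
\le\langle\hat p-e_y,\xi\rangle+\frac{\|\xi\|^2}{2\mu}.
\]
By Lemma \ref{lem:pot}, 4), the right side has $q$-average $\ell(y,q)/(2\mu)$. So Lemma \ref{lem:minimax} applies to the increment $g(y,x)$ of $\Phi_n-M_n/(2\mu)$. At each step we draw $Y_{n+1}$ from the distribution which it provides. Then, on every sequence,
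\[
EM_n-L_n-\frac{\mu v}2\le E\Phi_n\le\frac{EM_n}{2\mu}.
\]
Since $1-1/(2\mu)=1/c$, this is \eqref{eq:bound} with $a=c\mu v/2=vc^2/(4(c-1))$.
\end{proof}

For \eqref{eq:side} we follow Blackwell and control a squared distance from the set of no regret. As in \cite{Le}, the metric has to be adapted to the problem. The weight $\sigma$ below serves this purpose.

\begin{proof}[Proof of \eqref{eq:side}]
Let $\sigma^2=v\sqrt J$. For $b=(b_0,b_1,\dots,b_J)\in\R\times(\R^d)^J$ put
\[
H(b)=\sigma^2b_0^2+\sum_{j=1}^J\|b_j\|^2,\qquad
R_n(b)=b_0M_n-\sum_{t\le n}\ell(b_0p^*+b_{j_t},\,x_t).
\]
The function $R_n$ is linear. Let $C$ be the convex cone of all points
\[
b_0\,(1,\,p_1-p^*,\dots,p_J-p^*),\qquad b_0\ge0,\quad p_1,\dots,p_J\in\Sigma,
\]
and let $\Psi_n=\max_{b\in C}\,[2R_n(b)-H(b)]$. The maximum is attained because $\sigma>0$, and $\Psi_0=0$. Take $p_j=e_{f(j)}$ for a best rule $f$ and maximise over $b_0$. By Lemma \ref{lem:pot}, 5), this gives
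\begin{equation}\label{eq:psi}
\Psi_n\ge\frac{\bigl((M_n-L_n)^+\bigr)^2}{\sigma^2+Jv}.
\end{equation}

Let $j$ be the next label, let $q$ be balanced, and let $y$ be Bayes for $q$. Suppose that $y$ is predicted and $x$ occurs. For $b\in C$, \eqref{eq:inc} gives
\[
R_{n+1}(b)-R_n(b)\le h(b):=\langle b_j,\xi\rangle+b_0\langle p^*-e_y,\xi\rangle .
\]
Put $\kappa=1+v/\sigma^2$. By the Cauchy--Schwarz inequality, the linear function $h$ satisfies $h(b)^2\le\kappa\,\|\xi\|^2H(b)$ on the whole space. If $\hat b$ is a maximiser at time $n$, then \eqref{eq:conc} yields
\[
\Psi_{n+1}-\Psi_n\le\sup_{b\in C}\,\bigl[2h(b)-H(b-\hat b)\bigr]\le2h(\hat b)+\kappa\,\|\xi\|^2 .
\]
The right side has $q$-average $\kappa\,\ell(y,q)$. We apply Lemma \ref{lem:minimax} to the increment of $\Psi_n-\kappa M_n$ at each step. This defines a procedure with $E\Psi_n\le\kappa\,EM_n$ on every labelled sequence.

Let $r=EM_n-L_n$ and $\alpha=\kappa(\sigma^2+Jv)=v(\sqrt J+1)^2$. By \eqref{eq:psi} and Jensen's inequality, $(r^+)^2\le\alpha(L_n+r)$. Hence $r\le\sqrt{\alpha L_n}+\alpha$.
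\end{proof}

\subsection{Proof of the Lower Bounds}

We adapt the ruin game, using the distributions $q_S$ of Lemma \ref{lem:pot}, 2). Let $\mu>0$ and $z_0=\mu p^*$. Given the past, let $S_n=\{l\mid z_n^{(l)}>0\}$, draw $x_{n+1}$ from $q_{S_n}$, and put
\[
z_{n+1}=z_n+e_{x_{n+1}}-q_{S_n}.
\]
A component which is not positive lies in $(-1,0]$ and never changes again. The sum of the components stays $\mu$. So the sets $S_n$ are nonempty and decreasing, and $z_n$ is a bounded martingale.

Let $\tau$ be the first time at which $S_n$ consists of a single category $w$. After $\tau$ only $w$ occurs. Let $\beta_t=\min_y\ell(y,q_{S_t})$ and
\[
A_n=\sum_{t<n}\beta_t,\qquad A=A_\tau,\qquad\Lambda=\sum_{t\le\tau}\ell(w,x_t),\qquad Z=z_\tau-z_0 .
\]
Every procedure has $EM_n\ge EA_n$, and $L_n\le\Lambda$ for all $n$. In the next lemma the constants in $O(\cdot)$ depend only on $\ell$.

\begin{lemma}\label{lem:ruin}\leavevmode
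\begin{enumerate}
\item[1)] $E\tau<\infty$, $\ \|e_w-p^*\|^2=v$, and $\|Z-\mu(e_w-p^*)\|^2\le4d^2v$.
\item[2)] $EA=E\|Z\|^2$ and $E(A-\Lambda)=E\langle e_w-p^*,Z\rangle$.
\item[3)] For $\mu\ge1$ we have $EA^2=O(\mu^4)$, and $|A_n-\sum_{t\le n}\ell(l,x_t)|=O(\mu)$ for all $n$ and all $l\in S_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:pot}, 4), $\|z_n-z_0\|^2-A_n$ is a martingale. So $EA_n$ is bounded. If $\#S\ge2$, choose $x\in\supp q_S$ and $y\in S\setminus\{x\}$. The Bayes risk of $q_S$ is $\ell(y,q_S)\ge q_S^{(x)}\ell(y,x)>0$. As there are finitely many sets $S$, we get $E\tau<\infty$. Letting $n\to\infty$ gives $EA=E\|Z\|^2$ and $EZ=0$.

Since $w\in\supp p^*$, Lemma \ref{lem:pot}, 5), gives $\|e_w-p^*\|^2=v$. It also gives $\|e_l-e_w\|\le2\sqrt v$ for all $l$. The last claim of 1) now follows from
\[
Z-\mu(e_w-p^*)=\sum_{l\ne w}z_\tau^{(l)}(e_l-e_w).
\]

A category $l\in S_n$ has been Bayes at all earlier steps. Therefore
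\[
A_n-\sum_{t\le n}\ell(l,x_t)=-\ell(l,z_n-z_0),
\]
which is $O(\mu)$ for $\mu\ge1$. For $n=\tau$ and $l=w$, the right side is $\langle e_w,Z\rangle-\sum_xK(x,x)Z^{(x)}$ by \eqref{eq:K}. Together with $EZ=0$ this completes 2).

Finally, $A^2\le2\sum_t\beta_t(A-A_t)$. Given $x_1,\dots,x_t$, the variable $A-A_t$ has the same expectation as $\|z_\tau-z_t\|^2$, which is $O(\mu^2)$. Hence $EA^2=O(\mu^2)\,EA=O(\mu^4)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:loss}]
Take $\mu=c/(2(c-1))$. Average \eqref{eq:bound} over the ruin game and let $n\to\infty$. Lemma \ref{lem:ruin} gives
\begin{align*}
a\ \ge\ EA-c\,E\Lambda&=(c-1)\,\bigl[2\mu\,E(A-\Lambda)-EA\bigr]\\
&=(c-1)\,E\bigl[\mu^2\|e_w-p^*\|^2-\|Z-\mu(e_w-p^*)\|^2\bigr]\\
&\ge(c-1)(\mu^2v-4d^2v).\qedhere
\end{align*}
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:side}]
The upper bound for $\rho(J,\lambda)$ follows from \eqref{eq:side}. For the lower bound fix $\eta\in(0,1)$ and define $\mu$ by $Jv\mu^2=(1-\eta)\lambda$. Then $\mu\to\infty$. Play $J$ independent ruin games one after the other, the $j$-th under label $j$ and up to its time $\tau$. Let $A(j)$ and $\Lambda(j)$ be the values of $A$ and $\Lambda$ in game $j$. By Lemma \ref{lem:ruin},
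\[
E(A-\Lambda)=v\mu+O(1),\qquad E\Lambda=v\mu^2+O(\mu),\qquad E\Lambda^2=O(\mu^4).
\]

Let $\lambda'=\lambda-\max_{y,x}\ell(y,x)$. Let $T$ be the first time at which all games are over or $L_n>\lambda'$. Then $L_T\le\lambda$, so every stopped sequence is admissible in the definition of $\rho(J,\lambda)$. All games are completed on the event $\Omega_0=\{\sum_j\Lambda(j)\le\lambda'\}$. By Chebyshev's inequality,
\[
P(\Omega_0^c)=O\Bigl(\frac{J\mu^4}{\eta^2\lambda^2}\Bigr)=O\Bigl(\frac1{\eta^2J}\Bigr).
\]

Let $\bar A$ be the sum of the Bayes risks of the first $T$ steps. Since $T$ is a stopping time, every procedure has $EM_T\ge E\bar A$. On $\Omega_0$ we have
\[
\bar A-L_T\ge\sum_j\bigl(A(j)-\Lambda(j)\bigr).
\]
Outside $\Omega_0$ this inequality fails by at most $O(J\mu)$, by Lemma \ref{lem:ruin}, 3), applied to each label. Therefore
\[
\rho(J,\lambda)\ge Jv\mu-O(J)-O(J\mu)\,P(\Omega_0^c)=(1-o(1))\sqrt{(1-\eta)\,vJ\lambda}.
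\]
As $\eta$ was arbitrary, the theorem follows.
\end{proof}

\end{document}
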